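\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf Gradient structure of fitness and the scope of Svirezhev's least action principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Svirezhev found in 1972 that the selection equations of population genetics obey a principle of least action. It has since been asserted that the trajectories of every dynamics on the probability simplex are extremals of his action. We show that this is false, and study how far the principle extends. For a fitness map that is smooth on the closed simplex, all interior trajectories minimize the action over all time intervals if and only if the dynamics is a Shahshahani gradient. More generally, a smooth flow on a compact simply connected manifold consists of minimizers of some smooth, time-reversible Lagrangian with positive definite velocity Hessian if and only if it is a gradient flow for some Riemannian metric. For polynomial dynamics, which include multiplayer games, mutation and recombination, Svirezhev's Euler--Lagrange equations alone force a gradient. This rigidity fails for analytic fitness as soon as there are four types: we construct entire fitness maps for which all interior trajectories are extremals and almost all are recurrent and nonconstant. With enough additional types, any smooth dynamics on a compact subset of the open simplex is reproduced by the marginal frequencies of a smooth replicator dynamics consisting of extremals. Finally, if the potential energy may be chosen freely, standard rock-paper-scissors is, up to scaling, column shifts and duplicated strategies, the only non-gradient matrix game whose trajectories are all extremals.
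\end{abstract}

\section{Introduction}
Whether natural selection optimizes anything is among the oldest questions of mathematical biology. For one locus with constant genotype fitnesses, the answer is classical. Mean fitness increases, and does so as steeply as possible, because the selection equations form a gradient system for the Fisher--Rao--Shahshahani (FRS) metric on the simplex \cite{Shah,HS}. Frequency dependence, mutation and recombination destroy the gradient property, and populations may then cycle \cite{Akin,Hof}. Mechanics suggests that an optimality principle might survive nonetheless, since a particle can oscillate forever while obeying Hamilton's principle. Svirezhev \cite{Svi} found a principle of this kind. Solutions of the selection equations $\dot x=X(x)$ minimize the action
\begin{equation}\label{action}
\int_{t_0}^{t_1}\left(\|\dot x\|^2+\|X(x)\|^2\right)dt,
\end{equation}
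where the norm is that of the FRS metric and the second term is the variance of fitness. Migration and a special form of mutation were added in \cite{SP}; see also \cite{EH}. In their study of the analogy between replicator dynamics and mechanics, Raju and Krishnaprasad state that \emph{every} simplex-preserving dynamics satisfies the Euler--Lagrange equations of \eqref{action} (\cite[Theorem 5.1 and Corollary 5.1]{RK}, following \cite{RK18}). We note in section \ref{forms} that this fails for rock-paper-scissors. The question behind the statement therefore remains: which evolutionary dynamics obey a principle of least action?

In section \ref{min}, we answer this question for minimizers. If the fitness is smooth on the closed simplex, then all interior trajectories minimize \eqref{action} over all time intervals exactly when the dynamics is an FRS gradient. This comes from a general result (theorem \ref{main}) which allows any smooth flow on a compact manifold and any smooth Lagrangian for which rest is the cheapest velocity. On a simply connected manifold, it shows that minimizing a smooth reversible action with positive definite velocity Hessian is equivalent to climbing a landscape by steepest ascent in some metric. No assumption is made on the equilibria of the flow.

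Hamilton's principle asks only that trajectories be extremals. In section \ref{poly}, we prove that for polynomial dynamics with any number of types, even this weaker property of \eqref{action} forces a gradient. The only models that remain combine selection derived from a polynomial potential with parent-independent mutation or immigration. We also classify the matrix games whose trajectories become extremals when the variance of fitness is replaced by an arbitrary smooth function of the state.

In section \ref{flex}, we show that the polynomial hypothesis cannot be relaxed to analyticity. With at most three types, extremality forces a gradient for every smooth dynamics. With four or more, there are entire fitness maps that satisfy Svirezhev's equations and have almost every trajectory recurrent and nonconstant. Moreover, if smooth fitness and unobserved types are allowed, these equations place no restriction on the observed dynamics away from the boundary.

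\medskip
\textbf{Historical Remark:} Conditions for evolutionary models to be FRS gradients are due to Akin \cite{Akin}, Sigmund \cite{Sig} and Hofbauer \cite{Hof}. That a gradient flow minimizes \eqref{action} is elementary and holds for any metric (see \cite{BCD} for Hilbert spaces). Our concern is the converse, which to our knowledge has not been established before. The local criterion of proposition \ref{crit} is a case of the generalized Hamilton--Jacobi equation \cite{Car}. The proof of theorem \ref{main} draws on weak KAM theory. Sorrentino \cite{Sor} and Fathi, Figalli and Rifford \cite{FFR} showed that the Mather quotient of a smooth mechanical Lagrangian is totally disconnected and, in \cite{FFR}, of Hausdorff dimension zero. We prove a covering version of this fact by Yomdin's method \cite{YC}, and play it against a porosity estimate. The analytic examples adapt the construction of force-free magnetic fields as eigenfields of the curl \cite{Wol,CDG} to a degenerate weight. The use of an auxiliary circle and Nash's theorem in section \ref{marg} is borrowed from Tao \cite{Tao}, who embeds flows as invariant manifolds of potential well systems. Here, in addition, the embedded flow must extend to a field of extremals on the whole simplex.

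\section{Fitness forms and extremal vector fields}\label{forms}
For $n\ge2$, let
\[
H=\Big\{x\in\mathbb R^n:\sum_i x_i=1\Big\},\qquad V=\Big\{v\in\mathbb R^n:\sum_i v_i=0\Big\},
\]
and let $\Delta^{n-1}=\{x\in H:x_i\ge0\ \forall i\}$. The FRS metric on $\inte\Delta^{n-1}$ is $\langle v,w\rangle=\sum_i v_iw_i/x_i$ for $v,w\in V$. The substitution $y_i=2\sqrt{x_i}$ is an isometry onto the interior of the spherical orthant
\[
\Sigma=\Big\{y\in\mathbb R^n:\sum_i y_i^2=4,\ y_i\ge0\ \forall i\Big\}.
\]
Throughout, smooth means $C^\infty$. A \emph{fitness map} is a smooth map $f:\Delta^{n-1}\to\mathbb R^n$. Its replicator vector field $\hat f$ has components
\[
\hat f^i=x_i(f^i-\bar f),\qquad \bar f=\sum_j x_jf^j .
\]

\begin{definition}
Let $X$ be a smooth vector field on $\inte\Delta^{n-1}$. Its \emph{fitness form} and \emph{vorticity} are
\[
\alpha_X=\langle X,\cdot\,\rangle=\sum_i\frac{X^i}{x_i}\,dx_i,\qquad \omega_X=d\alpha_X .
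\]
Its \emph{Svirezhev Lagrangian} is $L_X(x,v)=\|v\|^2+\|X(x)\|^2$.
\end{definition}

Thus $X$ is an FRS gradient if and only if $\omega_X=0$. For $X=\hat f$ we have $\alpha_X=\sum_i f^i\,dx_i$, so every smooth $1$-form on the closed simplex is the fitness form of a replicator vector field.

\begin{definition}
A curve in the interior of the state space \emph{minimizes} a Lagrangian $L$ if its action $\int L\,dt$ is least among Lipschitz curves in the interior with the same endpoints and duration. A vector field $X$ is \emph{minimizing for $L$} if every compact segment of an interior trajectory minimizes $L$. It is \emph{extremal for $L$} if every such segment solves the Euler--Lagrange equations of $L$. When no Lagrangian is named, we mean $L=L_X$.
\end{definition}

A minimizing vector field is extremal. We write $\iota$ for contraction.

\begin{proposition}\label{crit}
Let $W$ be a smooth function on $\inte\Delta^{n-1}$. Then $X$ is extremal for $L_X+2W$ if and only if $\iota_X\omega_X=dW$. In particular, $X$ is extremal if and only if
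\begin{equation}\label{beltrami}
\iota_X\omega_X=0 .
\end{equation}
\end{proposition}
\begin{proof}
Completing the square gives
\begin{equation}\label{square}
L_X(x,v)=\|v-X(x)\|^2+2\alpha_X(v).
\end{equation}
The first term has zero first variation along a trajectory of $X$. For a variation $\xi$ with fixed endpoints, the first variation of $\int\alpha_X(\dot x)\,dt$ is $\int\omega_X(\xi,\dot x)\,dt$. Hence the first variation of the action of $L_X+2W$ along a trajectory is $2\int(dW-\iota_X\omega_X)(\xi)\,dt$. Every point lies on a trajectory, and the claim follows.
\end{proof}

\begin{proposition}\label{easy}
Every FRS gradient is minimizing. If $n\le3$, every extremal vector field is an FRS gradient.
\end{proposition}
\begin{proof}
If $\alpha_X=d\phi$, then by \eqref{square} a curve from $p$ to $q$ has action at least $2\phi(q)-2\phi(p)$, with equality for trajectories. For the second claim, note that $\omega_X=0$ automatically when $n=2$. When $n=3$, a nonzero $2$-form has no kernel, so \eqref{beltrami} gives $\omega_X=0$ wherever $X\neq0$. On the interior of the zero set of $X$ we have $\alpha_X=0$. So $\omega_X$ vanishes on a dense set.
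\end{proof}

\begin{remark}\label{lump}
A surjection $\kappa:\{1,\dots,n\}\to\{1,\dots,k\}$ groups the types into classes. It defines the \emph{marginal map} $\pi:\Delta^{n-1}\to\Delta^{k-1}$, $\pi(x)_j=\sum_{\kappa(i)=j}x_i$. A fitness map $g$ on $k$ types lifts to $f^i=g^{\kappa(i)}\circ\pi$. Then $\alpha_{\hat f}=\pi^*\alpha_{\hat g}$ and $\pi_*\hat f=\hat g$, so
\[
\iota_{\hat f}\,\omega_{\hat f}=\pi^*(\iota_{\hat g}\,\omega_{\hat g}).
\]
Thus the lift of an extremal field is extremal. Along its flow, the proportions within each class stay constant.
\end{remark}

\subsection{Rock-paper-scissors}\label{rps}
Take $n=3$ and $f=Rx$, where
\[
R=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.
\]
Eliminating $x_3$, we find $\alpha_{\hat f}=(3x_2-1)\,dx_1+(1-3x_1)\,dx_2$ and $\omega_{\hat f}=-6\,dx_1\wedge dx_2$. Therefore
\begin{equation}\label{rpseq}
\iota_{\hat f}\,\omega_{\hat f}=6x_2(x_3-x_1)\,dx_1+6x_1(x_3-x_2)\,dx_2=6\,d(x_1x_2x_3),
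\end{equation}
and $\hat f$ is not extremal. This can also be seen from the displacement $\xi$ from the barycenter. The linearized replicator equations give $3\ddot\xi=-\xi$, whereas the linearized Euler--Lagrange equations are $3\ddot\xi=\xi$.

By remark \ref{lump}, Theorem 5.1 and Corollary 5.1 of \cite{RK} fail for every $n\ge3$. The final comparison in their proof identifies $\partial f^k/\partial x_i$ with $\partial f^i/\partial x_k$. The two-type examples of \cite{RK}, and its results on Lie algebras and controllability, are not affected.

\section{Gradient structure of minimizing vector fields}\label{min}
Every vector field $X$ is minimizing for Ma\~n\'e's Lagrangian $\|v-X\|^2$, which simply has the dynamics written into it. A principle of least action has content only for a restricted class of Lagrangians. We use the condition that rest is the cheapest velocity. It holds for kinetic minus potential energy, and for every Lagrangian that is even and convex in the velocity.

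In this section, $Q$ is a compact connected smooth manifold, possibly with boundary and corners. The vector field $X$ is smooth on $Q$, and its flow $\Phi_t$ preserves $\inte Q$ for $t\ge0$.

\begin{theorem}\label{main}
Let $L$ be a smooth function on $TQ$ with $L(q,v)\ge L(q,0)$ for all $(q,v)$. Let $O\subset\inte Q$ be open. Suppose that for every $p\in O$ and $T>0$, the curve $\Phi_tp$, $0\le t\le T$, minimizes $L$. Then the momentum form
\[
\lambda_q=\frac{\partial L}{\partial v}\big(q,X(q)\big)
\]
is closed on $O$.
\end{theorem}

The idea is to sort initial conditions according to where their trajectories go. Measured by action, there are very few possible destinations. On the other hand, where $d\lambda\ne0$, the initial conditions sharing a destination form a set with holes at all scales, and so few such sets cannot fill a square.

We begin with some notation. Subtracting a constant from $L$, we may assume that $U(q)=L(q,0)$ has minimum $0$. Put $Z=U^{-1}(0)$; resting at a point of $Z$ costs nothing. Fix an auxiliary Riemannian metric on $Q$. Since $\partial L/\partial v$ vanishes at $v=0$,
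\begin{equation}\label{quad}
0\le U(q)\le L(q,v)\quad\text{for all }v,\qquad L(q,v)\le U(q)+C|v|^2\quad\text{for }|v|\le1 .
\end{equation}
In particular, any $p,q\in Q$ are joined by a curve of duration $\dist(p,q)$ and action at most $C\dist(p,q)$. Here $C$ denotes constants that may change from line to line. Let $h(p,q)$ be the infimum of the actions of Lipschitz curves in $Q$ from $p$ to $q$, of any duration. The following estimate is proved in supplemental calculations section (a).

\begin{proposition}\label{cover}
For each $\sigma>0$ there is a constant $C_\sigma$ such that, for all $0<\varepsilon\le1$, the set $Z$ is a union of at most $C_\sigma\varepsilon^{-\sigma}$ sets $Z_\nu$ with $h\le\varepsilon$ on $Z_\nu\times Z_\nu$.
\end{proposition}

\begin{proof}[Proof of theorem \ref{main}]
We may use competitors that touch the boundary. Indeed, let $\Psi_s$ be the flow of a vector field pointing strictly into $Q$ along the boundary. A Lipschitz curve $c:[0,T]\to Q$ with interior endpoints is approximated by the interior curves $\Psi_{st(T-t)}c(t)$, and their actions converge to that of $c$ as $s\downarrow0$.

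\medskip\noindent
(i). \emph{Destinations.} Let $p\in O$. For large $T$, compare the trajectory from $p$ to $\Phi_Tp$ with a curve that goes to $Z$, rests there, and then goes to $\Phi_Tp$. The action of this curve is bounded independently of $T$. Hence
\[
\mathcal S(p)=\int_0^\infty L\big(\Phi_tp,X(\Phi_tp)\big)\,dt<\infty .
\]
By \eqref{quad}, $U(\Phi_tp)$ is integrable. So we can choose a point $z(p)\in Z$ which is the limit of $\Phi_tp$ along some sequence of times tending to infinity.

\medskip\noindent
(ii). \emph{Comparison of neighbors.} Suppose that $d\lambda\ne0$ at a point of $O$, and work in a chart around that point. We claim that for all $p,q$ in a sufficiently small ball,
\begin{equation}\label{compare}
\mathcal S(p)\le\mathcal S(q)+\lambda_p(q-p)+C|q-p|^2+h\big(z(q),z(p)\big).
\end{equation}
Fix a small $\tau>0$, and consider the curves
\[
c_w(t)=\Phi_tp+(1+t/\tau)\,w,\qquad-\tau\le t\le0 .
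\]
If the ball is small and $|w|$ is at most its diameter, they lie in a fixed compact part of $O$ inside the chart. The curve $c_0$ minimizes $L$, so it solves the Euler--Lagrange equations. By the first variation formula, the action of $c_w$ exceeds that of $c_0$ by $\lambda_p(w)+O(|w|^2)$, uniformly in $p$.

Let $\eta>0$, and let $T_j\to\infty$ with $\Phi_{T_j}p\to z(p)$. We construct a curve from $\Phi_{-\tau}p$ to $\Phi_{T_j}p$. Follow $c_{q-p}$ to $q$, follow the trajectory of $q$ until it is within $\eta$ of $z(q)$, and step to $z(q)$. Next travel to $z(p)$ with action at most $h(z(q),z(p))+\eta$. Finally rest at $z(p)$, and step to $\Phi_{T_j}p$. For large $j$, the resting time can be chosen to make the total duration $\tau+T_j$. Since the trajectory of $\Phi_{-\tau}p$ minimizes $L$,
\begin{align*}
\int_0^{T_j}L\big(\Phi_tp,X(\Phi_tp)\big)\,dt\le{}&\lambda_p(q-p)+C|q-p|^2+\mathcal S(q)+h\big(z(q),z(p)\big)\\
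&+C\eta+C\dist\big(z(p),\Phi_{T_j}p\big).
\end{align*}
Letting $j\to\infty$ and then $\eta\to0$ proves \eqref{compare}.

\medskip\noindent
(iii). \emph{Holes.} Inside the ball choose a closed two-dimensional coordinate square $D_0$, of side $\rho_0\le1$, on which the restriction of $d\lambda$ does not vanish. Orient it so that, for some $b>0$,
\[
\int_Dd\lambda\le-b\rho^2\qquad\text{for every subsquare $D\subset D_0$ of side }\rho .
\]
Call $F\subset D_0$ an \emph{$\varepsilon$-class} if $h(z(q),z(p))\le\varepsilon$ for all $p,q\in F$. We claim that there is an integer $M\ge3$ with the following property. If a subsquare $D$ of side $\rho$ is divided into $M^2$ closed cells of side $\delta=\rho/M$, and $\varepsilon\le\delta^2$, then every $\varepsilon$-class misses at least one cell.

Suppose that an $\varepsilon$-class $F$ meets all the cells. List the $4M-4$ cells along $\partial D$ in positive cyclic order, and choose a point $p_i\in F$ in each. Then $|p_{i+1}-p_i|\le3\delta$. Sum \eqref{compare} over the pairs $(p,q)=(p_i,p_{i+1})$. The terms in $\mathcal S$ cancel, leaving
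\begin{equation}\label{cycle}
0\le\sum_i\lambda_{p_i}(p_{i+1}-p_i)+CM\delta^2 .
\end{equation}
Choose $p_i'\in\partial D$ in the same cell as $p_i$, so that the polygon with vertices $p_i'$ is $\partial D$. Each summand in \eqref{cycle} differs by $O(\delta^2)$ from the integral of $\lambda$ over the segment $[p_i,p_{i+1}]$. By Stokes' theorem, the integral of $\lambda$ around the quadrilateral $p_i,p_{i+1},p'_{i+1},p'_i$ is also $O(\delta^2)$. The segments $[p_i,p_i']$ cancel on summation, so the sum in \eqref{cycle} is $\int_Dd\lambda+O(M\delta^2)$. Thus
\[
0\le-b\rho^2+C\rho^2/M,
\]
with $C$ independent of $D$, $M$ and $\varepsilon$. This is false for large $M$, which proves the claim. Fix such an $M$.

\medskip\noindent
(iv). \emph{Counting.} Subdivide $D_0$ in this way $j$ times, obtaining $M^{2j}$ cells, and put $\varepsilon=\rho_0^2M^{-2j}$. By (iii), applied at each of the $j$ levels, an $\varepsilon$-class meets at most $(M^2-1)^j$ of these cells. By proposition \ref{cover}, $D_0$ is the union of at most $C_\sigma\varepsilon^{-\sigma}$ such classes, namely the sets $\{p\in D_0:z(p)\in Z_\nu\}$. Therefore
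\[
1\le C_\sigma\,\rho_0^{-2\sigma}\Big(M^{2\sigma}\big(1-M^{-2}\big)\Big)^j\qquad\text{for all }j .
\]
For small $\sigma$, the right side tends to $0$ as $j\to\infty$. This contradiction completes the proof.
\end{proof}

Call a smooth Lagrangian on $TQ$ \emph{reversible} if $L(q,-v)=L(q,v)$.

\begin{corollary}\label{anyL}
Suppose that $Q$ is simply connected. Then $X$ is minimizing for some reversible Lagrangian with positive definite $\partial^2L/\partial v^2$ if and only if $X$ is the gradient of a smooth function for some smooth Riemannian metric on $Q$.
\end{corollary}
\begin{proof}
Such a Lagrangian satisfies $L(q,v)\ge L(q,0)$. By theorem \ref{main} and continuity, $\lambda$ is closed on $Q$, so $\lambda=d\phi$. Since $\partial L/\partial v$ vanishes at $v=0$,
\[
d\phi=G(X,\cdot\,),\qquad G_q=\int_0^1\frac{\partial^2L}{\partial v^2}\big(q,sX(q)\big)\,ds,
\]
and $G$ is a smooth Riemannian metric. Conversely, a gradient for $G$ is minimizing for $G(v,v)+G(X,X)$, by the argument of proposition \ref{easy}.
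\end{proof}

\begin{corollary}\label{repmin}
For a fitness map $f$ on any number of types, the following are equivalent.
\begin{itemize}
\item[(a)] $\hat f$ is minimizing for its Svirezhev Lagrangian.
\item[(b)] $\hat f$ is minimizing for $\|v\|^2+U$, for some smooth function $U$ on $\Sigma$.
\item[(c)] $\hat f$ is an FRS gradient.
\end{itemize}
\end{corollary}
\begin{proof}
On $\Sigma$ the replicator equations read $\dot y_i=\frac12y_i(f^i-\bar f)$. This field is smooth and preserves the interior, and $\|\hat f\|^2$ is smooth on $\Sigma$. Thus (a) implies (b). Under (b), theorem \ref{main} applies with $Q=\Sigma$ and $\lambda=2\alpha_{\hat f}$, which gives (c). Finally, (c) implies (a) by proposition \ref{easy}.
\end{proof}

\begin{remark}
By corollary \ref{anyL}, a replicator dynamics with a nonconstant recurrent trajectory is not minimizing for any Lagrangian of that class. Also, if $f$ is analytic and $\hat f$ is not an FRS gradient, then $\omega_{\hat f}\neq0$ on a dense set. By theorem \ref{main}, the initial conditions whose trajectories eventually cease to minimize \eqref{action} are then dense.
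\end{remark}

\section{Variational principles for polynomial dynamics}\label{poly}
A \emph{polynomial dynamics} is a system $\dot x_i=X^i(x)$, where the $X^i$ are polynomials with $\sum_iX^i=0$ on $H$. We do not require that faces be invariant, so the fitness $X^i/x_i$ may have poles on the boundary. This class contains the replicator dynamics of symmetric games with any finite number of players, as well as the usual continuous-time models of mutation and recombination.

\begin{theorem}\label{polythm}
For a polynomial dynamics $X$ on any number of types, the following are equivalent.
\begin{itemize}
\item[(a)] $X$ is extremal.
\item[(b)] $X$ is minimizing.
\item[(c)] $X$ is the FRS gradient of $P(x)+\sum_ic_i\log x_i$, for a polynomial $P$ and constants $c_i$. That is,
\[
X^i=x_i\Big(\frac{\partial P}{\partial x_i}-\sum_jx_j\frac{\partial P}{\partial x_j}\Big)+c_i-x_i\sum_jc_j .
\]
\end{itemize}
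\end{theorem}

If the flow preserves the simplex in forward time, the constants $c_i$ are nonnegative. They are then rates of immigration, or of mutation into type $i$ regardless of the parent's type.

The proof examines \eqref{beltrami} far outside the simplex. Fix $x^0\in H$. For a nonzero rational function $F$ on $H$, expansion in decreasing powers of $t$ gives
\[
F(x^0+tv)=t^kF_k(v)+t^{k-1}F_{k-1}(v)+\cdots,\qquad F_k\ne0,
\]
where $F_j$ is a rational function on $V$, homogeneous of degree $j$. We call $k$ the \emph{degree} and $F_k$ the \emph{leading part} of $F$, and set $\deg0=-\infty$. The degree is that of the numerator minus that of the denominator. These expansions can be multiplied and differentiated term by term. For vector fields and forms, we expand the coefficients in affine coordinates. Let $E(v)=v$ be the Euler vector field on $V$. If a $p$-form $\eta$ on $V$ has coefficients homogeneous of degree $k$, Cartan's formula gives
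\begin{equation}\label{euler}
d\,\iota_E\eta+\iota_E\,d\eta=(k+p)\,\eta .
\end{equation}

\begin{proof}[Proof of theorem \ref{polythm}]
We already know that (c) implies (b) and that (b) implies (a). Assume (a), and write $\alpha=\alpha_X$ and
\[
\omega=\omega_X=\sum_i dX^i\wedge\frac{dx_i}{x_i}.
\]
Then $\iota_X\omega=0$ as an identity of rational forms on $H$. We will show that
\begin{equation}\label{goal}
\omega=0,\quad\text{and each $X^i$ is constant on }H_i=H\cap\{x_i=0\}.
\end{equation}
Given this, $X^i=c_i+x_ip_i$ with polynomials $p_i$, and $\alpha=\sum_ic_i\,d\log x_i+\sum_ip_i\,dx_i$. The last sum is a closed polynomial form, so it equals $dP$ for a polynomial $P$, and (c) follows. Statement \eqref{goal} is trivial for $n=2$, so let $n\ge3$.

\medskip\noindent
(i). \emph{If $\deg\omega\le-2$, then \eqref{goal} holds.} Fix $i$, and take $\xi,\eta\in V$ with $\xi_i=0$ and $\eta_i=1$. The polynomial $x_1\cdots x_n\,\omega(\xi,\eta)$ has degree at most $n-2$. Its restriction to $H_i$ is
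\[
dX^i(\xi)\prod_{j\ne i}x_j .
\]
The product has degree $n-1$ on $H_i$, so $dX^i(\xi)=0$ there. Thus $X^i$ is constant on $H_i$. Writing $X^i=c_i+x_ip_i$, we see that $\omega=\sum_idp_i\wedge dx_i$ is polynomial. Having negative degree, it vanishes.

\medskip\noindent
(ii). \emph{The case $\deg\omega\ge-1$ does not occur.} Suppose that it does, and let $\Omega$ and $Y$ be the leading parts of $\omega$ and $X$. Since $\omega\ne0$, the degree $m$ of $X$ is at least $1$. We have $d\Omega=0$ and $\iota_Y\Omega=0$. By \eqref{euler}, $d\,\iota_E\Omega=(\deg\omega+2)\,\Omega$, so $\iota_E\Omega\ne0$.

Put $G_i=Y^i/v_i$. If the $G_i$ were all equal, then $Y$ would be a nonzero multiple of $E$, contradicting $\iota_Y\Omega=0\ne\iota_E\Omega$. Hence the form $\beta=\sum_iG_i\,dv_i$ is nonzero on $V$. It is the leading part of $\alpha$ and has degree $m-1$. Since
\begin{equation}\label{mean}
\iota_E\beta=\sum_iv_iG_i=\sum_iY^i=0,
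\end{equation}
formula \eqref{euler} gives $\iota_E\,d\beta=m\beta\ne0$. So $d\beta\neq0$, and therefore $d\beta=\Omega$. It follows that
\begin{equation}\label{variance}
m\sum_iv_iG_i^2=m\,\beta(Y)=\Omega(E,Y)=0 .
\end{equation}
Combining \eqref{mean}, \eqref{variance} and $\sum_iv_i=0$, we obtain
\[
\sum_{i=1}^{n-1}v_i\,(G_i-G_n)^2=0 .
\]
Here $v_1,\dots,v_{n-1}$ are independent coordinates on $V$. Clearing denominators gives $\sum_{i<n}v_iP_i^2=0$, with polynomials $P_i$ that are not all zero. If $P_i\neq0$, the lexicographically leading monomial of $v_iP_i^2$ has odd exponent in $v_i$ and even exponent in every other variable. These monomials are distinct for distinct $i$, so the largest of them cannot cancel. This contradiction completes the proof.
\end{proof}

\subsection{Selection, mutation and recombination}
Theorem \ref{polythm} turns the known tests for a gradient \cite{Akin,Sig,Hof} into exact tests for Svirezhev's principle.
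\begin{itemize}
\item[(i).] A matrix game $f=Ax$ is extremal if and only if
\[
A_{ij}+A_{jk}+A_{ki}=A_{ji}+A_{kj}+A_{ik}\qquad\text{for all }i,j,k .
\]
\item[(ii).] Let $\dot x=\hat f+\mathcal Rx$, where $f$ is polynomial and the rate matrix $\mathcal R$ has zero column sums. On $H_i$ we have $X^i=\sum_{j\ne i}\mathcal R_{ij}x_j$. So the dynamics is extremal if and only if $\mathcal R_{ij}$ is independent of $j\ne i$ and $\hat f$ is an FRS gradient. In particular, detailed balance does not suffice.
\item[(iii).] For two diallelic loci with polynomial selection and recombination rate $r>0$, the component $X^1$ equals $rx_2x_3$ on $H_1$. Such a dynamics is never extremal.
\end{itemize}

\subsection{Matrix games with arbitrary potential energy}
Equation \eqref{rpseq} and proposition \ref{crit} show that rock-paper-scissors is extremal for the modified Lagrangian $L_{\hat f}+12x_1x_2x_3$. One might hope to repair the principle for other matrix games in the same way. The next result shows that there is essentially no other case.

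\begin{theorem}\label{rpsthm}
Let $f=Ax$, and suppose that $\hat f$ is not an FRS gradient. Then $\hat f$ is extremal for $\|v\|^2+U$, for some smooth function $U$ on $\inte\Delta^{n-1}$, if and only if
\[
A_{ij}=s\,R_{\kappa(i)\kappa(j)}+b_j
\]
for some $s\ne0$, constants $b_j$, and a surjection $\kappa:\{1,\dots,n\}\to\{1,2,3\}$.
\end{theorem}
\begin{proof}
The constants $b_j$ do not affect $\hat f$, so sufficiency follows from \eqref{rpseq}, remark \ref{lump} and proposition \ref{crit}.

For necessity, write $X=\hat f$. The form $\omega=\omega_X$ is constant and nonzero, and $\iota_X\omega$ is closed by proposition \ref{crit}. The term of degree three in $X$ is $-(v^TAv)E$. Hence $\zeta=(v^TAv)\,\iota_E\omega$ is closed. Since $\iota_E\zeta=0$, formula \eqref{euler} gives $\zeta=0$. Thus $v^TAv=0$ on $V$. Taking $v=e_i-e_j$ shows that $S_{ij}=A_{ij}-A_{jj}$ is skew-symmetric. The matrix $S$ defines the same dynamics as $A$, and
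\[
X^i=x_i(Sx)_i,\qquad \omega(e_i-e_k,e_j-e_k)=-2(S_{ij}+S_{jk}+S_{ki}).
\]
At the vertex $e_k$, the derivative of $X$ multiplies $e_i-e_k$ by $S_{ik}$. The Lie derivative of $\omega$ along $X$ is $d\,\iota_X\omega=0$. Evaluating it at $e_k$ gives
\[
(S_{ik}+S_{jk})(S_{ij}+S_{jk}+S_{ki})=0 .
\]
Permuting the indices cyclically, we conclude that for distinct $i,j,k$,
\begin{equation}\label{triple}
S_{ij}+S_{jk}+S_{ki}=0\qquad\text{or}\qquad S_{ij}=S_{jk}=S_{ki}.
\end{equation}
Since $\omega\ne0$, we may number the types so that $S_{12}=S_{23}=S_{31}=s\ne0$. Set $\kappa(i)=i$ for $i\le3$.

Let $l\ge4$, and put $t_i=S_{li}/s$ for $i=1,2,3$, with indices modulo $3$. By \eqref{triple}, either $t_{i+1}=t_i+1$ or $(t_i,t_{i+1})=(1,-1)$. The three increments sum to zero, so the second alternative occurs exactly once. Hence $(t_1,t_2,t_3)$ is a row of $R$, and we let $\kappa(l)$ be its index.

Finally, let $l,l'\ge4$ be distinct. Replacing type $\kappa(l)$ by $l$ in the triple $(1,2,3)$ gives another triple with payoff matrix $sR$. By the preceding paragraph, the entries of row $l'$ of $S$ sum to zero over each of the two triples. Therefore $S_{l'l}=S_{l'\kappa(l)}=sR_{\kappa(l')\kappa(l)}$, as required.
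\end{proof}

\section{Extremal replicator dynamics that are not gradients}\label{flex}
We have seen that an extremal replicator field is an FRS gradient if it is minimizing, if it is polynomial, or if $n\le3$. We now show that quite different behavior is possible outside these cases.

\subsection{Recurrent dynamics with entire fitness}
\begin{theorem}\label{entire}
For every $n\ge4$ there is a fitness map $f$ whose components are entire functions, such that $\hat f$ is extremal and Lebesgue almost every point of $\Delta^{n-1}$ is recurrent and not an equilibrium. In particular, $\hat f$ is not a gradient for any metric.
\end{theorem}
\begin{proof}
By remark \ref{lump}, it suffices to treat $n=4$, since on the interior the lifted flow is the product of the four-type flow with a trivial flow. Use $x=(x_1,x_2,x_3)$ as coordinates, so that $\Delta=\Delta^3$ is a tetrahedron in $\mathbb R^3$. Set $f^4=0$ and regard $f$ as a map into $\mathbb R^3$. Then
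\[
\hat f=\Gamma f,\qquad \Gamma(x)=\operatorname{diag}(x)-xx^T,
\]
and \eqref{beltrami} reads $\Gamma f\times\curl f=0$. We will find a nonzero entire solution of
\begin{equation}\label{eig}
\mu\,\curl f=\Gamma f,\qquad\mu\ne0 .
\end{equation}
This suffices. The field $\Gamma f$ is then extremal and divergence-free, so almost every point is recurrent by Poincar\'e's theorem. It is also analytic and not identically zero, so its equilibria form a null set.

\medskip\noindent
(i). \emph{A space of polynomial fitness maps.} The matrix $\Gamma$ is positive definite in the interior and satisfies $\Gamma\le I$. Consider the Hilbert space of measurable maps $\Delta\to\mathbb R^3$ of finite norm $\|\cdot\|_*$ for the inner product
\[
(f,g)=\int_\Delta f\cdot\Gamma g\,dx .
\]
We have $\|\Gamma f\|_{L^2(\Delta)}\le\|f\|_*$, and $\|f\|_*$ controls the $L^2$ norm of $f$ on compact subsets of the interior. For polynomial $g$, the field $\Gamma g$ is tangent to the faces, so
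\begin{equation}\label{parts}
(\nabla\phi,g)=-\int_\Delta\phi\,\dive(\Gamma g)\,dx\qquad\text{for all }\phi\in H^1(\Delta).
\end{equation}
Let $\mathcal C_k$ be the space of polynomial maps $f$ of degree at most $k$ with $\dive(\Gamma f)=0$. Put $\mathcal C=\bigcup_k\mathcal C_k$, and let $\overline{\mathcal C}$ be its closure. This space is nonzero, as it contains $(x_2-x_3,\,x_3-x_1,\,x_1-x_2)$.

\medskip\noindent
(ii). \emph{Inverting the curl.} Let $f\in\mathcal C_k$. The divergence-free polynomial field $\Gamma f$ has degree at most $k+2$, so it equals $\curl g$ for a polynomial $g$ of degree at most $k+3$. Subtracting a gradient, we may take $g$ orthogonal to $\nabla\phi$ for all polynomials $\phi$ of degree at most $k+4$. The choice $\phi=\dive(\Gamma g)$ in \eqref{parts} then shows that $g\in\mathcal C_{k+3}$. No other element of $\mathcal C$ has the same curl, because a gradient in $\mathcal C$ is orthogonal to itself. We obtain an injective linear map $\mathcal K:\mathcal C\to\mathcal C$ with
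\begin{equation}\label{band}
\curl\mathcal Kf=\Gamma f,\qquad\mathcal K\,\mathcal C_k\subset\mathcal C_{k+3}.
\end{equation}

\noindent
(iii). \emph{Compactness.} The Biot--Savart operator
\[
\mathcal Bw(x)=\frac1{4\pi}\int_\Delta w(x')\times\frac{x-x'}{|x-x'|^3}\,dx'
\]
has a symmetric, weakly singular kernel, so it is compact and self-adjoint on $L^2(\Delta;\mathbb R^3)$. For $f\in\mathcal C$, the extension of $\Gamma f$ by zero is divergence-free as a distribution on $\mathbb R^3$. Hence $\curl\mathcal B\Gamma f=\Gamma f$ in $\inte\Delta$. Since $\Delta$ is convex, $\mathcal Kf-\mathcal B\Gamma f=\nabla\phi$ for some $\phi\in H^1(\Delta)$. By \eqref{parts},
\[
(\mathcal Kf,g)=\int_\Delta\mathcal B\Gamma f\cdot\Gamma g\,dx\qquad\text{for }f,g\in\mathcal C .
\]
Thus $\mathcal K$ extends to the operator $J^*\mathcal BJ$, where $J:\overline{\mathcal C}\to L^2(\Delta;\mathbb R^3)$ is the bounded map $f\mapsto\Gamma f$. The extension is compact, self-adjoint and nonzero. So there is a nonzero $f\in\overline{\mathcal C}$ with $\mathcal Kf=\mu f$ and $\mu\ne0$. The first identity in \eqref{band} passes to the closure in the sense of distributions on $\inte\Delta$, which gives \eqref{eig}.

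\medskip\noindent
(iv). \emph{Regularity.} Let $\Pi_k$ be the orthogonal projection of $\overline{\mathcal C}$ onto $\mathcal C_k$, and put $r_k=\|f-\Pi_kf\|_*$. Since $\mathcal K\Pi_kf\in\mathcal C_{k+3}$,
\[
|\mu|\,r_{k+3}\le\|\mathcal Kf-\mathcal K\Pi_kf\|_*\le\|\mathcal K(I-\Pi_k)\|\;r_k .
\]
The operator norm on the right tends to $0$, because $\mathcal K$ is compact. Hence $r_k^{1/k}\to0$. Now
\[
f=\Pi_0f+\sum_{k\ge1}(\Pi_k-\Pi_{k-1})f,
\]
where the $k$th summand is a polynomial of degree at most $k$ and norm at most $r_{k-1}$. Fix a closed cube $D\subset\inte\Delta$. Expansion in products of Legendre polynomials shows that on any bounded subset of $\mathbb C^3$, a polynomial $p$ of degree at most $k$ is bounded by $C^{k+1}\|p\|_{L^2(D)}$, with $C$ depending only on that subset and on $D$. So the series converges locally uniformly on $\mathbb C^3$, and $f$ is entire.
\end{proof}

\subsection{Arbitrary dynamics of marginal frequencies}\label{marg}
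We need a second example, whose vorticity vanishes near a loop of nonzero circulation. It is constructed in supplemental calculations section (b).

\begin{proposition}\label{ring}
There are a fitness map $f_0$ on four types, an open set $O\subset\inte\Delta^3$, and an embedded loop $\gamma:\mathbb R/\mathbb Z\to O$, such that $\hat f_0$ is extremal, $\omega_{\hat f_0}=0$ on $O$, and $\oint_\gamma\alpha_{\hat f_0}=1$.
\end{proposition}

\begin{theorem}\label{universal}
Let $X$ be any smooth vector field on $\inte\Delta^{k-1}$, and let $K\subset\inte\Delta^{k-1}$ be compact. Then there are an integer $n$, a marginal map $\pi:\Delta^{n-1}\to\Delta^{k-1}$, and a fitness map $f$ on $n$ types with $\hat f$ extremal, such that every solution of $\dot x=X(x)$ lying in $K$ has the form $\pi(w(t))$ for an interior solution of $\dot w=\hat f(w)$.
\end{theorem}
\begin{proof}
Let $K'$ be an open neighborhood of $K$ with compact closure in the open simplex. On $N=K'\times\mathbb R/\mathbb Z$, with coordinates $(x,\theta)$, define
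\[
Y=X+\partial_\theta,\qquad G=d\theta^2+\|dx-X\,d\theta\|^2 .
\]
Then $G$ is a Riemannian metric and $G(Y,\cdot\,)=d\theta$. For a large constant $c$, the tensor
\[
G'=c\,G-\|dx\|^2-\|\gamma'(\theta)\|^2\,d\theta^2
\]
is positive definite. By Nash's theorem \cite{Nash}, every smooth Riemannian manifold, and in particular $(N,G')$, has a smooth isometric embedding in some $\mathbb R^m$. For small $\epsilon>0$, the map
\[
u\mapsto\big(\epsilon e^{\mathrm iu_1/\epsilon},\dots,\epsilon e^{\mathrm iu_m/\epsilon},\sqrt{4-m\epsilon^2}\big)
\]
immerses $\mathbb R^m$ isometrically in a small cap of the sphere of radius $2$ in $\mathbb R^{2m+1}$. A rotation puts this cap in the open orthant. We obtain an isometric immersion $z:(N,G')\to\inte\Delta^{2m}$.

Take $n=4k(2m+1)$, with the types indexed by triples, as for three loci. Define
\[
F:N\to\inte\Delta^{n-1},\qquad F(x,\theta)_{ijl}=x_i\,\gamma_j(\theta)\,z_l(x,\theta).
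\]
The first two marginal maps, $\pi$ and $\pi'$, recover $x$ and $\gamma(\theta)$, so $F$ is an embedding. On product distributions, the FRS metric is the sum of the metrics of the factors. Hence $F$ induces the metric $c\,G$.

Let $\alpha_1=c\,(\pi')^*\alpha_{\hat f_0}$. By remark \ref{lump}, this is the fitness form of an extremal field. The form $F^*\alpha_1$ is pulled back from the circle and has period $c$. So $c\,d\theta-F^*\alpha_1=d\phi$ for a smooth function $\phi$ on $N$. In other words, the covector field
\[
\eta=\langle F_*Y,\cdot\,\rangle-\alpha_1,
\]
defined along $F(N)$, has tangential part $d\phi$. On a tubular neighborhood of $F(N)$, put $\psi(\exp_{F(p)}\nu)=\phi(p)+\eta(\nu)$ for normal vectors $\nu$. Then $d\psi=\eta$ along $F(N)$.

Choose a smooth cutoff $\chi$ equal to $1$ near $F(K\times\mathbb R/\mathbb Z)$, with compact support in the intersection of the tubular neighborhood, the open simplex and $(\pi')^{-1}(O)$. Let $f$ be a fitness map with fitness form
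\[
\alpha=\alpha_1+d(\chi\psi).
\]
On $(\pi')^{-1}(O)$ we have $d\alpha=0$, and off the support of $\chi$ we have $\alpha=\alpha_1$. So \eqref{beltrami} holds everywhere. Along $F(K\times\mathbb R/\mathbb Z)$ we have $\hat f=F_*Y$. Therefore, for a solution $x(t)$ in $K$, the curve $w(t)=F(x(t),t)$ is a trajectory of $\hat f$ with $\pi(w(t))=x(t)$.
\end{proof}

\section{Conclusion}
A principle of least action might have been expected to describe evolution in situations where no landscape is being climbed. For smooth fitness, and minimization over all time intervals, it does not. Svirezhev's action is minimized exactly by FRS gradients, and other reversible actions with positive definite velocity Hessian only change the metric. For polynomial models, the same restriction follows from Svirezhev's Euler--Lagrange equations alone. For general smooth fitness those equations are much weaker, and admit recurrence with four types and arbitrary marginal dynamics on compact interior sets with more.

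Two questions are left open. We do not know whether a rational fitness map without poles on the closed simplex can be extremal without being a gradient; this class lies between theorems \ref{polythm} and \ref{entire}. Also, the proof of theorem \ref{main} uses derivatives of $L(q,0)$ of arbitrarily high order, and we do not know whether a number depending only on the dimension would suffice.

\appendix
\renewcommand{\thesubsection}{(\alph{subsection})}
\section{Supplemental Calculations}

\subsection{Proof of proposition \ref{cover}}
We use the following fact from semialgebraic geometry \cite[Chapter 4]{YC}. For integers $d$ and $e$, there is a constant $c(d,e)$ with this property. If $P$ is a real polynomial of degree at most $e$ and $D\subset\mathbb R^d$ is a closed cube of side $r$, then $D\cap\{P\le0\}$ has at most $c(d,e)$ connected components, and any two points of one component are joined within it by a path of length at most $c(d,e)\,r$.

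Let $d=\dim Q$. Cover $Q$ by finitely many smoothly embedded copies of $[0,1]^d$, and work in one of them. Fix an integer $k\ge d/\sigma$; the constants below depend on $k$. Divide $[0,1]^d$ into cubes of side $r$, where $1/r$ is a positive integer. On each cube $D$, the Taylor polynomial $P$ of $U$ of degree $2k-1$ satisfies $|U-P|\le C_1r^{2k}$. Hence
\[
Z\cap D\;\subset\;D\cap\{P\le C_1r^{2k}\}\;\subset\;\{U\le2C_1r^{2k}\}.
\]
The middle set has a bounded number of components. Two points of one component are joined within it by a path of length at most $Cr$. Traverse this path at speed $r^k$. By \eqref{quad}, we have $L\le Cr^{2k}$ along it, so its action is at most $Cr^{k+1}$.

Thus $Z$ is a union of at most $C_2r^{-d}$ sets, on each of which $h\le C_2r^k$. Take $1/r$ to be the least positive integer for which $C_2r^k\le\varepsilon$. The number of sets is then at most $C\varepsilon^{-d/k}\le C\varepsilon^{-\sigma}$. \qed

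\subsection{Proof of proposition \ref{ring}}
Equation \eqref{beltrami} makes sense for a $1$-form on any Riemannian manifold, with $X$ the dual vector field. It is conformally invariant, since a conformal change of metric multiplies $X$ by a positive function. We start from a torus-invariant solution on the unit sphere $S^3\subset\mathbb C^2$, of a kind familiar from steady Euler flows \cite{KKP}.

Write points of $S^3$ as $(\sqrt{1-s}\,e^{\mathrm i\theta_1},\sqrt s\,e^{\mathrm i\theta_2})$, with $0\le s\le1$. Let $\rho$ be a smooth function that is positive on $(\frac13,\frac23)$ and zero elsewhere. Define $a,b\ge0$ by
\[
a(s)^2=\int_s^1(1-t)\rho(t)\,dt,\qquad b(s)^2=\int_0^st\rho(t)\,dt .
\]
We choose $\rho$ near the ends of its support so that $b^2=e^{-1/(s-1/3)}$ just above $\frac13$ and $a^2=e^{-1/(2/3-s)}$ just below $\frac23$. Then $a$ and $b$ are smooth. The form
\[
\beta=a(s)\,d\theta_1+b(s)\,d\theta_2
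\]
equals $a(0)\,d\theta_1$ for $s\le\frac13$ and $b(1)\,d\theta_2$ for $s\ge\frac23$. So it is smooth on $S^3$, and closed in these two regions. Its dual vector field is $X=\frac a{1-s}\,\partial_{\theta_1}+\frac bs\,\partial_{\theta_2}$, and
\[
\iota_X\,d\beta=-\Big(\frac{aa'}{1-s}+\frac{bb'}s\Big)ds=-\tfrac12(-\rho+\rho)\,ds=0 .
\]
The integral of $\beta$ around the circle $\{s=0\}$ is $2\pi a(0)\ne0$.

Choose a point $p$ with $s=1$. In a small ball about $p$ inside $\{s>\frac23\}$, write $\beta=d\psi$. Subtract $d(\chi\psi)$, where $\chi$ is a cutoff supported in this ball and equal to $1$ near $p$. The new form still solves \eqref{beltrami}, since it was changed only where it is closed, and it vanishes near $p$.

Its support is a compact subset of $S^3\setminus\{p\}$, so a M\"obius transformation carries it into the open positive orthant. Up to a constant scale, that orthant is $\inte\Delta^3$ with the FRS metric. We obtain a compactly supported solution of \eqref{beltrami} on $\inte\Delta^3$, which is therefore the fitness form of a fitness map. Let $O$ be the image of $\{s<\frac13\}$, and let $\gamma$ parametrize the image of $\{s=0\}$. Dividing the form by its integral around $\gamma$ gives $f_0$. \qed

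\end{document}
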